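\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\vm}{v_{\max}}
\newcommand{\dm}{d_{\max}}
\newcommand{\dt}{\delta t}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\title[Sharp Asymptotics for the Decentralization Degree]{Sharp Worst-Case Asymptotics for the Decentralization Degree of Multi-Agent Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discrete abstractions of single integrator agents with bounded, globally Lipschitz couplings, in which the transitions of an agent are determined by the cells of the agents at most $m$ hops away. The theorem of Boskos and Dimarogonas that provides such abstractions on arbitrary networks is confined to short time steps. For a fixed step it needs $m$ of order at least $\ln R$, where $R>1$ is the ratio of the coupling bound to the input bound. We construct well posed abstractions for every time step, under an explicit smallness condition on the cells and the planning radius which is implied by their hypotheses. We also prove asymptotically matching lower bounds on $m$, in the worst case over all systems with the given constants. As $R\to\infty$, the optimal degree is determined to first order, uniformly over all steps above a given admissible one. For a fixed step it is determined within three units and is asymptotic to $\ln R/\ln\ln R$. For long steps it grows linearly, at a rate strictly below the propagation speed given by the Lipschitz constants. The gap has the Brunet--Derrida form $\mathrm{const}/\ln^2R$ as $R\to\infty$, and we compute the constant.
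\end{abstract}

\keywords{multi-agent systems, abstractions, decentralized control, waveform relaxation, front propagation.}

\maketitle

\section{Introduction}

High level plans for a team of dynamically coupled agents are usually synthesized on a discrete model, or abstraction, whose transitions can be executed by feedback controllers. For large teams this is practical only if each agent has a model of its own, which refers to few other agents. The couplings work against this, because during a transition an agent is influenced by its neighbors, by their neighbors, and so on. It is therefore natural to ask how far into the network an agent must look in order to commit to its next cell.

Symbolic models for a single nonlinear plant were obtained in \cite{PGT} and \cite{ZPMT}. For interconnected systems, compositional constructions under small gain conditions appear in \cite{PPD} and \cite{SZ}, and overlapping subsystems are used in \cite{MGW} to trade complexity for accuracy. The closest work to ours is that of Boskos and Dimarogonas. They derived abstractions from the cells of immediate neighbors in \cite{BDejc}, and heterogeneous finite horizon versions of these in \cite{BDfh}. In \cite{BD} and its journal version \cite{BDsiam} they let each agent use the cells of all agents within $m$ hops, and called $m$ the degree of decentralization. Their main result \cite[Theorem 5.1]{BD} gives sufficient conditions for a well posed discretization. These bound the time step from above however large $m$ is, and they leave open which degrees are necessary.

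In this paper we remove the upper bound on the time step and determine asymptotically the least degree $m^\star$ that serves all systems with given constants. The hypotheses on the dynamics are those of \cite{BD}: single integrators, globally Lipschitz couplings bounded by $M$, and inputs bounded by $\vm<M$. The cell diameter, the planning radius and the step $\dt$ have to satisfy an admissibility condition, which does not involve $M$ and holds whenever \cite[Theorem 5.1]{BD} applies. Our reference trajectories differ from those of \cite{BD}, and our control laws may switch at finitely many instants. Theorem \ref{thm:main} gives the sufficient conditions and Theorem \ref{thm:optimal} their asymptotic optimality. Put $R=M/\vm$. For a fixed step and $R\to\infty$, the degree drops from order $\ln R$ to $(1+o(1))\ln R/\ln\ln R$. As $\dt\to\infty$, the ratio $m^\star/\dt$ converges to a limit $c(R)$, and
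\[
c(R)=\frac1{\tau_*}\left(1-\frac{\pi^2\gamma_*}{2\ln^2R}+O\Big(\frac1{\ln^3R}\Big)\right)\quad\text{as }R\to\infty .
\]
Here $\tau_*$ and $\gamma_*$ are explicit in terms of the Lipschitz constants and the maximal number of neighbors. The lower bounds hold even if the transitions are executed by a centralized controller.

Several ideas are borrowed. The form of the control laws, and the recursion which bounds the differences between reference trajectories, come from \cite{BD}. Our references are produced by waveform relaxation \cite{LRS} with staggered starting times; windowed and pipelined variants of that method are studied in \cite{KSLD} and \cite{OM}. The factorial estimate and the speed $1/\tau_*$ are of Lieb--Robinson type \cite{LR}, \cite{RS}, and related spatial decay is used for linear quadratic control in \cite{ZM}. The lower bounds rest on an indistinguishability argument, as is usual in distributed computing \cite{Li}. Finally, the inverse squared logarithmic shift of a front speed under a cutoff, and its explanation by complex characteristic roots, are due to Brunet and Derrida \cite{BrDe}; see \cite{BDL} for a proof in the reaction-diffusion case. Here the free input plays the part of the cutoff.

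Section 2 fixes the notation. Section 3 defines well posed abstractions and constructs the reference trajectories, and Section 4 the control laws which follow them. The sufficient conditions are proved in Section 5 and their optimality in Section 6. Section 7 contains an example and Section 8 the conclusions. Two computations are deferred to the Appendix.

\section{Preliminaries and Notation}

The Euclidean norm is $|\cdot|$, and $B(x;r)$ is the closed ball with center $x$ and radius $r\ge0$. The projection onto $B(0;\rho)$ is denoted by $\sat_\rho$, also in dimension one. We write $s^+=\max\{s,0\}$.

The agents form a finite set $\N$, and $\N_i\subset\N\setminus\{i\}$ is the set of neighbors of $i$. The neighbor relation need not be symmetric. The agents within $k$ hops of $i$ are given by
\[
\bar\N_i^0=\{i\},\qquad \bar\N_i^k=\{i\}\cup\bigcup_{\ell\in\N_i}\bar\N_\ell^{k-1}.
\]
As in \cite{BD}, a bold symbol such as $\mathbf x_j$ stands for the tuple $(x_\ell)_{\ell\in\N_i}$, with $i$ understood. A transition system consists of states, actions, and a set $\mathrm{Post}$ of successors for every state and action.

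Piecewise $C^1$ functions are continuous, and inequalities for their derivatives are meant away from the finitely many break points. We use the following \emph{comparison principle}. Let $G(t,y)$ be continuous, and Lipschitz in $y$ uniformly in $t$. If scalar Lipschitz functions satisfy $\dot w\le G(t,w)$ and $\dot y\ge G(t,y)$ almost everywhere on $[t_0,t_1]$, and $w(t_0)\le y(t_0)$, then $w\le y$ on $[t_0,t_1]$. This is Gronwall's inequality for $(w-y)^+$.

\section{Abstractions and Local Reference Trajectories}

The agents evolve according to
\begin{equation}\label{system}
\dot x_i=f_i(x_i,\mathbf x_j)+v_i,\qquad x_i\in\Rn,\quad |v_i|\le\vm,\quad i\in\N.
\end{equation}
Fix integers $n,N_{\max}\ge1$ and constants $L_1,L_2>0$ and $M>\vm>0$. Let $\mathcal C$ be the class of all systems \eqref{system}, with any number of agents, in which every agent has at most $N_{\max}$ neighbors and
\[
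|f_i|\le M,\qquad |f_i(x_i,\mathbf x_j)-f_i(y_i,\mathbf y_j)|\le L_2|x_i-y_i|+L_1|\mathbf x_j-\mathbf y_j|.
\]
We abbreviate
\[
a=L_2,\qquad b=L_1\sqrt{N_{\max}},\qquad L=a+b,\qquad R=M/\vm,
\]
so that
\begin{equation}\label{lip}
|f_i(x_i,\mathbf x_j)-f_i(y_i,\mathbf y_j)|\le a|x_i-y_i|+b\max_{\ell\in\N_i}|x_\ell-y_\ell|.
\end{equation}

A \emph{cell decomposition of diameter} $\dm>0$ is a countable cover $\mathcal S=\{S_l\}_{l\in\I}$ of $\Rn$ by connected sets with disjoint interiors, together with points $x_{l,G}\in S_l$ such that $S_l\subset B(x_{l,G};\dm/2)$. A \emph{cell configuration} is a tuple $\bl=(l_i)_{i\in\N}$ of cell indices. Its restriction $\bl_i$ to $\bar\N_i^m$ is the \emph{$m$-cell configuration} of $i$.

\begin{dfn}\label{dfn:wp}
Let $m\ge1$, $r\ge0$ and $\dt>0$. The discretization $\mathcal S$--$\dt$ is \emph{well posed with degree $m$ and planning radius $r$} if to each agent $i$ and $m$-cell configuration $\bl_i$ one can assign a point $z_i(\bl_i)\in\Rn$ and feedback laws
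\[
v_i=u_{i,\bl_i}(t,x_i,\mathbf x_j;x_{i0},x_i'),\qquad x_{i0}\in S_{l_i},\quad x_i'\in B(z_i(\bl_i);r),
\]
with the following properties.

\noindent(i) Each law is piecewise continuous in $t$ and globally Lipschitz in $(x_i,\mathbf x_j)$, uniformly in $t$.

\noindent(ii) For every $\bl$ and every choice of the parameters $x_{i0},x_i'$, $i\in\N$, the closed loop solution with $x_i(0)=x_{i0}$ satisfies $x_i(\dt)=x_i'$ and $|v_i|\le\vm$ on $[0,\dt]$, for all $i$.
\end{dfn}

The individual transition system of agent $i$ then has the cell indices as states, the $m$-cell configurations as actions, and
\[
\mathrm{Post}_i(l_i;\bl_i)=\{l\in\I:S_l\cap B(z_i(\bl_i);r)\ne\emptyset\}\ne\emptyset.
\]
Every combination of individual transitions can be executed by \eqref{system}.

\begin{rem}
Definition \ref{dfn:wp} records what Theorem 5.1 and Proposition 3.18 of \cite{BD} together provide. In \cite{BD}, well posedness is defined by a Consistency Condition, which is a sufficient criterion tied to one choice of reference trajectories, and the laws are continuous in $t$. We take the conclusion as the definition, because we change the references and because lower bounds should cover every construction.
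\end{rem}

\begin{dfn}
The \emph{optimal degree} $m^\star(\dm,\dt,r)$ is the least $m$ such that $\mathcal S$--$\dt$ is well posed with degree $m$ and planning radius $r$, for every system in $\mathcal C$ and every $\mathcal S$ of diameter $\dm$. It is $\infty$ if there is no such $m$.
\end{dfn}

\begin{lemma}\label{lem:concat}
For all $d,d',T_1,T_2>0$ and $r,r'\ge0$,
\[
m^\star(d,T_1+T_2,r)\le m^\star(d,T_1,r')+m^\star(d',T_2,r).
\]
\end{lemma}

\begin{proof}
Call the terms on the right $m_1$ and $m_2$, and assume that they are finite. Fix a decomposition $\mathcal S'$ of diameter $d'$, and for each point of $\Rn$ a cell of $\mathcal S'$ containing it. On $[0,T_1]$ every agent $\ell$ moves to its point $z_\ell$, which is determined by the initial cells of $\bar\N_\ell^{m_1}$. The initial cells of $\bar\N_i^{m_1+m_2}$ thus determine the position of $i$ at time $T_1$, and its $m_2$-cell configuration in $\mathcal S'$. On the remaining interval $i$ applies the law assigned to that configuration.
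\end{proof}

Our abstractions are built from approximate solutions of the unforced system whose components depend on local data only.

\begin{dfn}\label{dfn:ref}
A \emph{reference family of degree $m$} on $[0,h]$ assigns to each $i$ and each $m$-cell configuration $\bl_i$ a piecewise $C^1$ curve $\chi_i:[0,h]\to\Rn$ with $\chi_i(0)=x_{l_i,G}$. Its \emph{defect} is at most $\varepsilon(\cdot)$ if, for every $\bl$, the curves assigned to the restrictions of $\bl$ satisfy
\[
|\dot\chi_i(t)-f_i(\chi_i(t),\boldsymbol\chi_j(t))|\le\varepsilon(t),\qquad t\in[0,h],\ i\in\N.
\]
\end{dfn}

Given activation times $0=s_1\le s_2\le\dots\le s_m<s_{m+1}=\infty$, we put $\chi_i^0\equiv x_{l_i,G}$ and define continuous curves $\chi_i^1,\dots,\chi_i^m$ by
\begin{equation}\label{iteration}
\chi_i^k=\chi_i^{k-1}\ \text{ on }[0,s_k],\qquad \dot\chi_i^k=f_i(\chi_i^k,\boldsymbol\chi_j^{k-1})\ \text{ on }(s_k,\infty).
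\end{equation}
Thus the information from $k$ hops away is ignored until time $s_k$.

\begin{lemma}\label{lem:defect}
The curves $\chi_i=\chi_i^m$ form a reference family of degree $m$. Suppose that $\psi_k:[s_k,\infty)\to[0,\infty)$, $1\le k\le m$, are $C^1$ functions with
\begin{equation}\label{super}
\psi_1(t)\ge Mt,\qquad \dot\psi_k\ge\min\{2M,a\psi_k+b\psi_{k-1}\}\quad(k\ge2).
\end{equation}
Then the defect is at most $b\psi_k(t)$ for $t\in(s_k,s_{k+1})$.
\end{lemma}

\begin{proof}
By induction, $\chi_i^k$ depends only on the cells of $\bar\N_i^k$, which gives the first assertion.

Let $E_i^k=|\chi_i^k-\chi_i^{k-1}|$. We claim that $E_i^k\le\psi_k$ on $[s_k,\infty)$ for all $i$. For $k=1$ this follows from $|f_i|\le M$. Let $k\ge2$ and $t>s_k$. Since $s_{k-1}\le s_k$, both $\chi_i^k$ and $\chi_i^{k-1}$ obey their differential equations. By \eqref{lip} and the induction hypothesis,
\[
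\dot E_i^k\le|f_i(\chi_i^k,\boldsymbol\chi_j^{k-1})-f_i(\chi_i^{k-1},\boldsymbol\chi_j^{k-2})|\le\min\{2M,aE_i^k+b\psi_{k-1}\}
\]
almost everywhere. As $E_i^k(s_k)=0$, the comparison principle proves the claim.

On $(s_k,s_{k+1})$ we have $\chi_\ell^m=\chi_\ell^k$ for every agent $\ell$. There the defect equals $|f_i(\chi_i^k,\boldsymbol\chi_j^{k-1})-f_i(\chi_i^k,\boldsymbol\chi_j^k)|$, which is at most $b\psi_k$.
\end{proof}

For an integer $p\ge4$, define $\theta_p$, $q_p$, $\tau_p>0$ and $\gamma_p$ by
\begin{equation}\label{constants}
\theta_p=\frac\pi p,\quad q_p=\frac{\theta_p}{\sin\theta_p}e^{-\theta_p\cot\theta_p},\quad b\tau_pe^{a\tau_p}=q_p,\quad \gamma_p=a\tau_p+\theta_p\cot\theta_p.
\end{equation}
Note that $eq_p>1$ and $eq_p\to1$ as $p\to\infty$. Hence $\tau_p$ and $\gamma_p$ converge to the constants given by
\begin{equation}\label{taustar}
b\tau_*e^{a\tau_*}=e^{-1},\qquad\gamma_*=1+a\tau_*.
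\end{equation}
The next lemma supplies two traveling profiles. The first is used in the construction and the second in the lower bounds.

\begin{lemma}\label{lem:profiles}
Let $p\ge4$ be an integer.

\noindent(i) There is an increasing $C^1$ function $\psi:[0,\infty)\to[0,\infty)$ with $\psi'=2M$ on $[(p-3)\tau_p,\infty)$ and
\[
\psi'(s)\ge\min\{2M,a\psi(s)+b\psi(s+\tau_p)\}\quad(s\ge0),\qquad b\psi(\tau_p)\le2Me^{-(p-3)\gamma_p}.
\]
(ii) Let $0<\tau\le\tau_p$ and $\kappa=b\tau e^{a\tau}/q_p\in(0,1]$. There is a $C^1$ function $V:\mathbb R\to\mathbb R$ with $V=-1$ on $(-\infty,0]$, $V>0$ on $[p\tau,\infty)$, and
\[
V'(s)\le aV(s)+\frac b\kappa V(s+\tau)\le\frac L\kappa e^{p\gamma_p}\qquad(s\ge0).
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{prop}\label{prop:ref}
Let $h,\varepsilon>0$, and assume that $m\ge1$ satisfies one of the conditions
\begin{gather}
Me^{ah}\frac{(bh)^m}{m!}\le\varepsilon,\tag{A}\label{A}\\
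2Me^{-(p-3)\gamma_p}\le\varepsilon\quad\text{and}\quad m\ge\frac h{\tau_p}+p-3\quad\text{for some integer }p\ge4.\tag{B}\label{B}
\end{gather}
Then, for every system in $\mathcal C$ and every cell decomposition, there is a reference family of degree $m$ on $[0,h]$ with defect at most $\varepsilon$.
\end{prop}

\begin{proof}
Under \eqref{A}, take $s_1=\dots=s_m=0$ and $\psi_k(t)=Me^{at}b^{k-1}t^k/k!$. Then $\psi_1\ge Mt$ and $\dot\psi_k=a\psi_k+b\psi_{k-1}$. By Lemma \ref{lem:defect} the defect is at most $b\psi_m(h)\le\varepsilon$.

Under \eqref{B}, take $\psi$ from Lemma \ref{lem:profiles}(i) and put, for $1\le k\le m$,
\[
s_k=(k-p+2)^+\tau_p,\qquad\psi_k(t)=\psi\big(t-(k-p+2)\tau_p\big).
\]
Then $\psi_1(t)=\psi(t+(p-3)\tau_p)\ge2Mt$ and $\psi_{k-1}(t)=\psi_k(t+\tau_p)$, so \eqref{super} holds. Let $t\in(s_k,s_{k+1})$ with $t\le h$. Then $t\le(k-p+3)\tau_p$. For $k<m$ this is because $s_{k+1}>0$, and for $k=m$ it follows from \eqref{B}. The defect at $t$ is therefore at most $b\psi(\tau_p)\le\varepsilon$.
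\end{proof}

\section{Design of the Control Laws}

Consider a reference family of degree $m$ on $[0,\dt]$ and put $z_i(\bl_i)=\chi_i(\dt)$. Let $P,Q:[0,\dt]\to[0,\infty)$ be piecewise $C^1$ with
\begin{equation}\label{PQ}
P(0)=\dm/2,\quad P(\dt)=0,\qquad Q(0)=0,\quad Q(\dt)=r.
\end{equation}
The function $P$ governs the removal of the initial offset, and $Q$ the motion towards the target. Given $x_{i0}\in S_{l_i}$ and $x_i'\in B(z_i(\bl_i);r)$, choose $\alpha_i,\alpha_i'\in B(0;1)$ with
\[
x_{i0}=x_{l_i,G}+\tfrac12\dm\,\alpha_i,\qquad x_i'=z_i(\bl_i)+r\alpha_i',
\]
and set $\Delta_i=P\alpha_i+Q\alpha_i'$. We use the laws
\begin{equation}\label{law}
u_{i,\bl_i}(t,x_i,\mathbf x_j;x_{i0},x_i')=\dot\chi_i(t)+\dot\Delta_i(t)-f_i(x_i,\mathbf x_j),
\end{equation}
with one-sided derivatives at the break points. For linear $P$ and $Q$ they have the form used in \cite[Theorem 5.1]{BD}.

\begin{prop}\label{prop:track}
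Assume that the reference family has defect at most $\varepsilon(\cdot)$ and that
\begin{equation}\label{budget}
\varepsilon(t)+|\dot P(t)|+|\dot Q(t)|+L\big(P(t)+Q(t)\big)\le\vm,\qquad t\in[0,\dt].
\end{equation}
Then $\mathcal S$--$\dt$ is well posed with degree $m$ and planning radius $r$.
\end{prop}

\begin{proof}
The laws \eqref{law} have the required regularity and depend on $\bl$ only through $\bl_i$. The closed loop equations are $\dot x_i=\dot\chi_i+\dot\Delta_i$. By \eqref{PQ}, their solution is $x_i=\chi_i+\Delta_i$, and $x_i(\dt)=x_i'$. Since $|\Delta_\ell|\le P+Q$ for every agent $\ell$, \eqref{lip} gives
\begin{align*}
|v_i|&\le|\dot\chi_i-f_i(\chi_i,\boldsymbol\chi_j)|+|\dot\Delta_i|+|f_i(\chi_i,\boldsymbol\chi_j)-f_i(x_i,\mathbf x_j)|\\
&\le\varepsilon(t)+|\dot P|+|\dot Q|+L(P+Q)\le\vm.
\end{align*}
At the break points the bound follows by taking one-sided limits.
\end{proof}

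\begin{rem}
As in the Consistency Condition of \cite{BD}, the guarantee of agent $i$ needs only that its neighbors stay in tubes, here of radius $P+Q$, around their own references. The references \eqref{iteration} can be computed in $m$ rounds of exchanges between neighbors. In each round an agent integrates one equation in $\Rn$, which involves only its own $f_i$.
\end{rem}

\section{Well Posed Discretizations for Arbitrary Time Steps}

Given $\dm>0$ and $r\ge0$, define for $v>L\max\{\dm/2,r\}$
\[
T(v)=\int_{-\dm/2}^r\frac{dz}{v-L|z|}=-\frac1L\ln\left[\Big(1-\frac{L\dm}{2v}\Big)\Big(1-\frac{Lr}v\Big)\right].
\]

\begin{dfn}
The triple $(\dm,\dt,r)$ is \emph{admissible} if $\vm>L\max\{\dm/2,r\}$ and $T(\vm)<\dt$. A number $\varepsilon>0$ is a \emph{reserve} for it if $\bar v=\vm-\varepsilon$ satisfies $\bar v>L\max\{\dm/2,r\}$ and $T(\bar v)\le\dt$.
\end{dfn}

For an admissible triple, every small $\varepsilon>0$ is a reserve. A reserve does not depend on $M$ and remains one when $\dt$ is increased. Every $\dt>0$ belongs to an admissible triple with $r>0$. Every pair $\dm<2\vm/L$, $r<\vm/L$ belongs to one as well.

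\begin{thm}\label{thm:main}
Let $(\dm,\dt,r)$ be admissible with reserve $\varepsilon$, and put
\[
\bar v=\vm-\varepsilon,\qquad h=\dt-\frac{\bar v}M\big(\dt-T(\bar v)\big)\in(0,\dt].
\]
Assume that $m\ge1$ satisfies \eqref{A} or \eqref{B} with these $h$ and $\varepsilon$. Then, for every system in $\mathcal C$ and every cell decomposition $\mathcal S$ of diameter $\dm$, the discretization $\mathcal S$--$\dt$ is well posed with degree $m$ and planning radius $r$.
\end{thm}

\begin{proof}
We verify the hypotheses of Proposition \ref{prop:track}.

\noindent\emph{STEP 1: Choice of $P$ and $Q$.} Let
\[
t_1=-\frac1L\ln\Big(1-\frac{L\dm}{2\bar v}\Big),\qquad t_2=\dt+\frac1L\ln\Big(1-\frac{Lr}{\bar v}\Big),
\]
so that $t_2-t_1=\dt-T(\bar v)\ge0$. The functions
\[
P(t)=\frac{\bar v}L\big(1-e^{-L(t_1-t)^+}\big),\qquad Q(t)=\frac{\bar v}L\big(1-e^{-L(t-t_2)^+}\big)
\]
satisfy \eqref{PQ}. The sum $|\dot P|+|\dot Q|+L(P+Q)$ vanishes on $(t_1,t_2)$ and equals $\bar v$ outside $[t_1,t_2]$.

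\noindent\emph{STEP 2: Choice of the references.} Proposition \ref{prop:ref} gives a reference family $\tilde\chi_i$ of degree $m$ on $[0,h]$ with defect at most $\varepsilon$. On $(t_1,t_2)$ we spend the idle input on slowing it down. Let $\Theta$ be the piecewise linear function with $\Theta(0)=0$, slope $1-\bar v/M$ on $(t_1,t_2)$, and slope $1$ elsewhere. Then $\Theta(\dt)=h$, and $\chi_i=\tilde\chi_i\circ\Theta$ is a reference family of degree $m$ on $[0,\dt]$. It satisfies
\[
|\dot\chi_i-f_i(\chi_i,\boldsymbol\chi_j)|\le\dot\Theta\,\varepsilon+(1-\dot\Theta)M.
\]

\noindent\emph{STEP 3: Verification of \eqref{budget}.} By Step 2 the defect is at most $\varepsilon+\bar v$ on $(t_1,t_2)$ and at most $\varepsilon$ elsewhere. By Step 1, the left hand side of \eqref{budget} is at most $\varepsilon+\bar v=\vm$ in both cases.
\end{proof}

To make \eqref{A} explicit, put $J_h(s)=s\ln\frac s{ebh}-ah$. From $m!\ge(m/e)^m$ and \eqref{taustar} we get
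\begin{equation}\label{J}
e^{ah}\frac{(bh)^m}{m!}\le e^{-J_h(m)},\qquad J_h\Big(\frac h{\tau_*}\Big)=0,\qquad J_h'(s)\ge\gamma_*>1\ \text{ for }s\ge\frac h{\tau_*}.
\end{equation}
Hence \eqref{A} holds as soon as $m\ge h/\tau_*+\ln(M/\varepsilon)$, which proves the following.

\begin{corollary}\label{cor:linear}
With the notation of Theorem \ref{thm:main}, every admissible triple satisfies
\[
m^\star(\dm,\dt,r)\le\frac h{\tau_*}+\ln\frac M\varepsilon+1.
\]
\end{corollary}

\begin{rem}\label{rem:compare}
We compare with \cite[Theorem 5.1]{BD}. That theorem has parameters $\bar c\in(0,1)$ and $0\le\underline\lambda\le\bar\lambda<1$, and yields the radius $r=\underline\lambda\vm\dt$. Its hypotheses imply
\begin{gather}
b\,(e^{a\dt}-1-a\dt)<\bar c\,a^2\dt,\label{old1}\\
b\bar c^{\,m-1}Mt+\frac{\dm}{2\dt}+\frac r\dt+L\Big(\frac{\dm}2\Big(1-\frac t\dt\Big)+\frac{rt}\dt\Big)\le\vm,\quad t\in[0,\dt].\label{old2}
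\end{gather}
The first is their requirement $\dt<\bar t$. The second is the inequality in Step 3 of their proof, with $\bar\lambda$ lowered to $\underline\lambda$.

\noindent(i) \emph{Their conclusion is recovered with the same $m$.} In Lemma \ref{lem:defect} take $s_1=\dots=s_m=0$, $\psi_1=Mt$ and $\psi_k(t)=b\int_0^te^{a(t-s)}\psi_{k-1}(s)\,ds$. These are the functions $H_k$ of \cite{BD}. By \eqref{old1} and induction, $\psi_k(t)\le\bar c^{\,k-1}Mt$ on $[0,\dt]$. Then \eqref{old2} gives \eqref{budget} for linear $P$ and $Q$.

\noindent(ii) \emph{Their triples are admissible.} For these $P$ and $Q$, the function $Z=Q-P$ increases from $-\dm/2$ to $r$ with positive constant slope. By \eqref{old2}, $\dot Z+L|Z|\le\vm$, strictly for $t>0$. Hence $L|Z|<\vm$ and $T(\vm)=\int_0^{\dt}\dot Z\,(\vm-L|Z|)^{-1}dt<\dt$.

\noindent(iii) \emph{Their hypotheses restrict $\dt$ and $m$.} From \eqref{old1} we get $\bar c>b\dt/2$, and from \eqref{old2} we get $\bar c^{\,m-1}<1/(Rb\dt)$. Therefore
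\[
\dt<\frac2b,\qquad m>1+\frac{\ln(Rb\dt)}{\ln(2/(b\dt))}.
\]
Longer steps are allowed in \cite[Theorem 5.5]{BD}, but only when each $\bar\N_i^m$ contains every agent that influences $i$. The degrees in Theorem \ref{thm:main} do not depend on the size of the network.
\end{rem}

\section{The Optimal Degree of Decentralization}

For the lower bounds we need a system which carries the sign of a distant initial state to a given agent, whatever the inputs do. The inputs could try to push the agents into saturation before the signal arrives. To prevent this, each agent will be trapped near the origin until its neighbors release it. Put
\[
\rho=\frac{\vm}a,\qquad K=4+\frac{2b}a.
\]
For an integer $D\ge1$, let the agents be the vertices of the complete $N_{\max}$-ary tree with leaves at height $0$ and root $i_0$ at height $D$. The neighbors of an agent are its children. Let $\xi_i$ be the first coordinate of $x_i$, and $\mathbf e_1$ the first unit vector. The system $\Sigma_D$ is defined by
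\begin{equation}\label{tree}
f_i=\sat_M\Big(a\big(\xi_i-2\sat_\rho(\xi_i)\big)+\frac b{N_{\max}}\sum_{\ell\in\N_i}\big(\xi_\ell-\sat_\rho(\xi_\ell)\big)\Big)\mathbf e_1.
\end{equation}
The maps $\xi\mapsto\xi-2\sat_\rho(\xi)$ and $\xi\mapsto\xi-\sat_\rho(\xi)$ are $1$-Lipschitz, so $\Sigma_D\in\mathcal C$ by the Cauchy--Schwarz inequality. For a set $F$ of leaves, let $x^F$ be the state in which the agents of $F$ are at $X\mathbf e_1$ and all others are at the origin, where
\[
X=(M+\vm)\dt+N_{\max}(M+K\vm)/b.
\]
We write $y_i=\xi_i+\rho$. A bar, as in $\bar y_i$, denotes the mean over the children of $i$.

\begin{lemma}\label{lem:tree}
Consider the solutions of $\Sigma_D$ on $[0,\dt]$ from $x^F$, under arbitrary measurable inputs with $|v_i|\le\vm$.

\noindent(i) All $y_i$ are nonnegative. If $i$ is not a leaf, then almost everywhere
\begin{equation}\label{yineq}
\dot y_i\ge\min\{M-\vm,\ ay_i+b\bar y_i-K\vm\}.
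\end{equation}
If $i$ has a child in $F$, then $y_i(t)\ge(M-\vm)t$.

\noindent(ii) Assume that $L\dm<2\vm$ and that $y_{i_0}(\dt)\ge K\vm/L$ for all inputs. Then no cell of a decomposition of diameter $\dm$ can be reached by $i_0$ at time $\dt$ both from $x^F$ and from $-x^F$. In particular, $m^\star(\dm,\dt,r)\ge D$ for all $r\ge0$.
\end{lemma}

\begin{proof}
(i) We show $\xi_i\ge-\rho$ by induction on the height. If this holds for the children of $i$, or if there are none, the sum in \eqref{tree} is nonnegative. Hence
\[
\dot\xi_i\ge\sat_M\big(a(\xi_i-2\sat_\rho(\xi_i))\big)-\vm.
\]
The right hand side vanishes at $\xi_i=-\rho$, because $a\rho=\vm<M$. The comparison principle gives $\xi_i\ge-\rho$.

Let $i$ not be a leaf. Since $\sat_\rho\le\rho$, the argument of $\sat_M$ in \eqref{tree} is at least
\[
a(y_i-3\rho)+b(\bar y_i-2\rho)=ay_i+b\bar y_i-(K-1)\vm.
\]
Together with $\sat_M(s)\ge\min\{M,s\}$, this proves \eqref{yineq}. No agent moves faster than $M+\vm$. So if $i$ has a child in $F$, then $b\bar y_i\ge M+K\vm$ on $[0,\dt]$, and \eqref{yineq} gives $\dot y_i\ge M-\vm$.

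(ii) We have $K/L\ge2/a$. Every solution from $x^F$ therefore satisfies $\xi_{i_0}(\dt)\ge\vm/a>\dm/2$. The vector field is odd, so every solution from $-x^F$ satisfies $\xi_{i_0}(\dt)<-\dm/2$. No cell contains two such points. If $m<D$, then $\bar\N_{i_0}^m$ contains no leaf, and the two states have a common $m$-cell configuration $\bl_{i_0}$. Definition \ref{dfn:wp} would require $z_{i_0}(\bl_{i_0})$ to be reachable from both.
\end{proof}

\begin{prop}\label{prop:lower}
Let $L\dm<2\vm$, $r\ge0$, $\dt>0$, and let $D\ge1$ be an integer. Each of the following implies $m^\star(\dm,\dt,r)\ge D$.

\noindent(a) There are an integer $p\ge4$ and $\tau\in(0,\tau_p]$ such that, with $\kappa=b\tau e^{a\tau}/q_p$,
\[
(D-1+p)\tau\le\dt,\qquad Ke^{p\gamma_p}\le(R-1)\kappa^D.
\]
(b) $(R-1)(b\dt)^D/D!\ge2Ke^{2b\dt}$.

\noindent(c) $D\le b\,\dt\,(R-1)/(R-1+K)$.

\noindent In case (b), the hypothesis of Lemma \ref{lem:tree}(ii) holds for every $F$ that contains at least half of the leaves.
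\end{prop}

\begin{proof}
To each agent $i$ that is not a leaf we assign a $C^1$ function $w_i$ on $[0,\dt]$, with the following properties.

\noindent(W1) At height $1$, $w_i(t)\le(M-\vm)t$ if $i$ has a child in $F$, and $w_i\le0$ otherwise.

\noindent(W2) At larger heights there is $t_i\in[0,\dt]$ such that $w_i\le0$ on $[0,t_i]$ and
\[
\dot w_i\le\min\{M-\vm,\ aw_i^++b\bar w_i-K\vm\}\quad\text{on }[t_i,\dt].
\]
(W3) $w_{i_0}(\dt)\ge K\vm/L$.

\noindent Since $y_i=y_i^+$, Lemma \ref{lem:tree}(i) and the comparison principle give $y_i\ge w_i$ by induction on the height. Lemma \ref{lem:tree}(ii) then applies. Below, $k$ is the height of $i$.

\noindent\emph{Case (a).} Let $F$ consist of all leaves. With $V$ from Lemma \ref{lem:profiles}(ii), put
\[
t_i=(k-1)\tau,\qquad w_i(t)=\frac{K\vm}L\big(1+\kappa^{k-D}V(t-t_i)\big).
\]
As $\kappa^{k-D}\ge1$, we have $w_i\le0$ on $[0,t_i]$. For $s=t-t_i\ge0$,
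\[
\dot w_i\le\frac{K\vm}L\big(a\kappa^{k-D}V(s)+b\kappa^{k-1-D}V(s+\tau)\big)=aw_i+b\bar w_i-K\vm
\]
when $k\ge2$. For all $k\ge1$ we also have $\dot w_i\le K\vm\kappa^{-D}e^{p\gamma_p}\le M-\vm$. This gives (W1) and (W2). Property (W3) holds because $\dt-t_{i_0}\ge p\tau$.

\noindent\emph{Case (b).} Let $F$ contain at least half of the leaves, and let $\beta_i$ be the fraction of the leaves below $i$ that belong to $F$. Put $t_i=0$ and
\[
w_i(t)=\beta_i\frac{M-\vm}be^{-b\dt}\frac{(bt)^k}{k!}-\frac{K\vm}b(e^{bt}-1).
\]
Property (W1) is immediate. For $k\ge2$ we have $\bar\beta_i=\beta_i$, and hence $\dot w_i=b\bar w_i-K\vm$. Moreover $\dot w_i\le M-\vm$, because $(bt)^{k-1}/(k-1)!\le e^{b\dt}$. Finally, $\beta_{i_0}\ge1/2$ and (b) give $w_{i_0}(\dt)\ge K\vm/b\ge K\vm/L$.

\noindent\emph{Case (c).} Let $F$ consist of all leaves, and put
\[
\tau=\frac{R-1+K}{b(R-1)},\qquad t_i=(k-1)\tau,\qquad w_i(t)=(M-\vm)(t-t_i).
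\]
Then (W1) holds. For $k\ge2$ and $t\ge t_i$ we have $b\bar w_i-K\vm\ge b(M-\vm)\tau-K\vm=M-\vm$, which gives (W2). Since $D\tau\le\dt$, we also get $w_{i_0}(\dt)\ge(M-\vm)\tau\ge K\vm/L$.
\end{proof}

We can now match the two kinds of bounds. In the limits below $M$ varies, while $n$, $N_{\max}$, $L_1$, $L_2$ and $\vm$ are fixed.

\begin{thm}\label{thm:optimal}
Let $(\dm,\dt_0,r)$ be admissible, and write $m^\star=m^\star(\dm,\dt,r)$ for $\dt\ge\dt_0$.

\noindent(i) Let $\nu$ be the unique solution in $(\dt/\tau_*,\infty)$ of
\[
\nu\ln\frac\nu{eb\,\dt}-a\,\dt=\ln R.
\]
Then $m^\star/\nu\to1$ as $R\to\infty$, uniformly in $\dt\ge\dt_0$.

\noindent(ii) Fix $\dt$, and let $\mu$ be the least positive integer with $\mu!\ge R(b\dt)^\mu$. For all sufficiently large $R$,
\[
\mu-2\le m^\star\le\mu+1.
\]
In particular, $m^\star=(1+o(1))\ln R/\ln\ln R$.

\noindent(iii) For every $R>1$ the limit $c(R)=\lim_{\dt\to\infty}m^\star/\dt$ exists. It does not depend on $\dm$ and $r$, and it equals the infimum of $m^\star(\dm,\dt,r)/\dt$ over all admissible triples. It satisfies
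\begin{equation}\label{cbounds}
\frac bK\Big(1-\frac1R\Big)\le c(R)\le\frac1{\tau_*}\Big(1-\frac1R\Big)
\end{equation}
and, as $R\to\infty$,
\begin{equation}\label{BDlaw}
c(R)=\frac1{\tau_*}\left(1-\frac{\pi^2\gamma_*}{2\ln^2R}+O\Big(\frac1{\ln^3R}\Big)\right).
\end{equation}
\end{thm}

\begin{proof}
Fix a reserve $\varepsilon$ for $(\dm,\dt_0,r)$. Since $h\le\dt$, it is enough to check \eqref{A} and \eqref{B} with $\dt$ in place of $h$.

\noindent\emph{Part (i).} The number $\nu$ solves $J_{\dt}(\nu)=\ln R$, so it exists and is unique by \eqref{J}. Since $\ln R\le\nu\ln(\nu/(eb\dt_0))$, it tends to infinity with $R$, uniformly in $\dt$. By \eqref{J}, condition \eqref{A} holds for $m\ge\nu+\ln(\vm/\varepsilon)$. Theorem \ref{thm:main} thus gives $m^\star\le\nu+\ln(\vm/\varepsilon)+1$.

For the lower bound, fix $\eta\in(0,1)$ and then $p\ge4$ with $eq_p(1-\eta/2)\le1$. The number $\tau_0=\dt/\nu$ satisfies $b\tau_0e^{a\tau_0}=e^{-1}R^{-1/\nu}$. Define $\tau$ by $b\tau e^{a\tau}=q_pR^{-1/\nu}$. Then $\kappa=R^{-1/\nu}$ and $\tau_0\le\tau\le\tau_p$. Moreover, $\tau/\tau_0=eq_pe^{-a(\tau-\tau_0)}\le eq_p$. Let $D=\lfloor(1-\eta)\nu\rfloor$. As soon as $p\le\eta\nu/2$,
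\[
(D-1+p)\tau\le(1-\eta/2)\,\nu\,eq_p\tau_0\le\dt.
\]
Also $(R-1)\kappa^D\ge(R-1)R^{\eta-1}$, which tends to infinity. Hence Proposition \ref{prop:lower}(a) gives $m^\star\ge D$ for all $R$ beyond a threshold independent of $\dt$. As $\eta$ is arbitrary, (i) follows.

\noindent\emph{Part (ii).} We have $\mu\to\infty$ as $R\to\infty$, and the definition of $\mu$ gives
\[
\frac{(b\dt)^{\mu+1}}{(\mu+1)!}\le\frac{b\dt}{R(\mu+1)},\qquad\frac{(b\dt)^{\mu-2}}{(\mu-2)!}>\frac{\mu-1}{Rb\dt}.
\]
For large $R$, the first inequality implies \eqref{A} with $m=\mu+1$. The second implies condition (b) of Proposition \ref{prop:lower} with $D=\mu-2$. By Stirling's formula $\mu\ln\mu=(1+o(1))\ln R$, which gives the last assertion.

\noindent\emph{Part (iii).} Let $(\dm,S,r)$ be admissible. Write a large $\dt$ as $jS+S'$, with $j$ an integer and $S\le S'<2S$. Lemma \ref{lem:concat} gives
\[
m^\star(\dm,\dt,r)\le j\,m^\star(\dm,S,r)+m^\star(\dm,S',r),
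\]
and the last term is bounded by Corollary \ref{cor:linear}. Thus $\limsup m^\star/\dt\le m^\star(\dm,S,r)/S$. So the limit exists and equals the infimum over these $S$. For any other pair $d',r'$ from an admissible triple, two applications of Lemma \ref{lem:concat} give
\[
m^\star(\dm,\dt+2\dt_0,r)\le m^\star(d',\dt,r')+2m^\star(\dm,\dt_0,r).
\]
By symmetry, the limit is the same for both pairs.

Corollary \ref{cor:linear} gives $c(R)\le(1-(\vm-\varepsilon)/M)/\tau_*$ for every small $\varepsilon>0$. Proposition \ref{prop:lower}(c) gives $c(R)\ge b(R-1)/(R-1+K)$, and $R-1+K\le KR$. This proves \eqref{cbounds}.

To prove \eqref{BDlaw} we may take $\dm$ and $r$ so small that $\vm/2$ is a reserve. Theorem \ref{thm:main} under \eqref{B}, and Proposition \ref{prop:lower}(a) with $\tau=\tau_p$ and $\kappa=1$, show that for all integers $p\ge4$
\begin{equation}\label{sandwich}
\begin{aligned}
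(p-3)\gamma_p\ge\ln(4R)\quad&\Longrightarrow\quad c(R)\le1/\tau_p,\\
p\gamma_p\le\ln\frac{R-1}K\quad&\Longrightarrow\quad c(R)\ge1/\tau_p.
\end{aligned}
\end{equation}
It is shown in the Appendix that
\begin{equation}\label{expansion}
\frac1{\tau_p}=\frac1{\tau_*}\Big(1-\frac{\pi^2}{2\gamma_*p^2}+O(p^{-4})\Big),\qquad\gamma_p=\gamma_*+O(p^{-2}).
\end{equation}
For large $R$, each premise in \eqref{sandwich} is therefore met by an integer $p=\gamma_*^{-1}\ln R+O(1)$. Inserting these two integers in \eqref{expansion} gives \eqref{BDlaw}.
\end{proof}

The number of actions of an agent is exponential in the number of agents that it observes. For a fixed step, the latter number cannot be much reduced by observing a set other than a ball of the graph.

\begin{corollary}
Let $N_{\max}\ge2$, fix an admissible triple, and let $R$ be sufficiently large. For every system in $\mathcal C$, Theorem \ref{thm:main} provides abstractions in which each action lists the cells of at most $2N_{\max}^{\mu+1}$ agents. Conversely, let $\mathcal K$ be a fixed set of agents of $\Sigma_{\mu-2}$ whose initial cells always determine a cell that $i_0$ can reach at time $\dt$. Then $\mathcal K$ has more than $\frac12N_{\max}^{\mu-2}$ elements.
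\end{corollary}

\begin{proof}
The set $\bar\N_i^{\mu+1}$ has at most $2N_{\max}^{\mu+1}$ elements. If $\mathcal K$ contained at most half of the leaves, we could take the remaining leaves as $F$ in Proposition \ref{prop:lower}(b), with $D=\mu-2$. The states $x^F$ and $-x^F$ agree on $\mathcal K$, which contradicts Lemma \ref{lem:tree}(ii).
\end{proof}

\section{Example}

Let $L_1=L_2=N_{\max}=\vm=1$, so that $a=b=1$, $K=6$ and $M=R$. The class $\mathcal C$ then contains the saturated consensus chains
\[
\dot x_1=v_1,\qquad\dot x_i=\sat_M(x_{i-1}-x_i)+v_i,\quad i\ge2,
\]
of any length, whose couplings are those of the example in \cite[Section 6]{BD}. Take $\dm=1/4$ and $r=1/8$. Then $T(1/2)=\ln2$, so $\varepsilon=1/2$ is a reserve for every $\dt\ge\ln2$.

For $\dt=1$, condition \eqref{A} holds if $m!\ge2eR$. By Remark \ref{rem:compare}, the hypotheses of \cite[Theorem 5.1]{BD} force $\bar c>e-2$ and $\bar c^{\,m-1}<1/R$. Proposition \ref{prop:lower}(b) applies if $D!\le(R-1)/(12e^2)$. This gives the following degrees.

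\begin{center}
\begin{tabular}{c|c|c|c}
$R$ & needed by \cite[Theorem 5.1]{BD} & sufficient here & lower bound for $\mathcal C$\\ \hline
$10^3$ & at least $22$ & $8$ & $3$\\
$10^6$ & at least $43$ & $11$ & $7$
\end{tabular}
\end{center}

Inequality \eqref{old1} excludes every $\dt\ge1.26$, whatever the degree. For $R=10^3$, Theorem \ref{thm:main} allows $\dt=10$ with $m=40$. For this $R$, \eqref{sandwich} with $p=10$ and $p=4$ gives $2.81\le c(R)\le3.46$, whereas $1/\tau_*\approx3.59$.

\section{Conclusions}

For agents with bounded and globally Lipschitz couplings, every admissible discretization is well posed with a degree of decentralization that does not depend on the size of the network. The worst-case optimal degree has been determined asymptotically. For long time steps it grows at a definite rate, which is the least number of hops per unit time that any admissible discretization requires. Staggered reference trajectories attain this rate up to $O(\ln^{-3}R)$.

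The exact value of $c(R)$ at finite $R$ remains open. The lower bounds concern the worst case in $\mathcal C$, and particular systems may need much less information. We have not addressed whether the admissibility condition is necessary.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:profiles}}
Write $\theta=\theta_p$. For $0<\tau\le\tau_p$ and $\kappa=b\tau e^{a\tau}/q_p$, put
\[
\omega=\theta/\tau,\qquad\sigma=a+\omega\cot\theta,\qquad\zeta=\sigma+\mathrm i\omega=|\zeta|e^{\mathrm i\varphi}.
\]
Since $\sigma/\omega>\cot\theta$, we have $0<\varphi<\theta$. Also $\sigma\tau\le\gamma_p$, with equality for $\tau=\tau_p$. By \eqref{constants},
\[
\frac b\kappa e^{\zeta\tau}=\frac{q_p}\tau e^{\theta\cot\theta+\mathrm i\theta}=\frac\omega{\sin\theta}e^{\mathrm i\theta}=\zeta-a.
\]
Hence, for any phase $\varphi_0$, the function $U(s)=e^{\sigma s}\sin(\omega s+\varphi_0)$ satisfies
\begin{equation}\label{advance}
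U'(s)=|\zeta|e^{\sigma s}\sin(\omega s+\varphi_0+\varphi)=aU(s)+\frac b\kappa U(s+\tau).
\end{equation}

\noindent\emph{Part (i).} Take $\tau=\tau_p$, so that $\kappa=1$, and $\varphi_0=0$. Let $s_*=(p-3)\tau$. On $[0,s_*+\tau]$ we have $\omega s\le\pi-2\theta$. Since $U''=|\zeta|^2e^{\sigma s}\sin(\omega s+2\varphi)$, it follows that $U\ge0$, $U'>0$ and $U''>0$ on this interval. With $A=2M/U'(s_*)$, define
\[
\psi(s)=\begin{cases}AU(s),&0\le s\le s_*,\\ AU(s_*)+2M(s-s_*),&s\ge s_*.\end{cases}
\]
This function is $C^1$ and increasing. By convexity, $\psi\le AU$ on $[0,s_*+\tau]$. For $s\le s_*$, \eqref{advance} therefore gives
\[
\psi'(s)=a\psi(s)+bAU(s+\tau)\ge a\psi(s)+b\psi(s+\tau).
\]
For $s\ge s_*$ we have $\psi'=2M$. Finally, $U(0)=0$ and \eqref{advance} give
\[
b\psi(\tau)\le AU'(0)=2Me^{-\sigma s_*}\frac{\sin\varphi}{\sin(\pi-3\theta+\varphi)}\le2Me^{-(p-3)\gamma_p},
\]
because $\varphi\le\pi-3\theta+\varphi\le\pi-\varphi$.

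\noindent\emph{Part (ii).} Take $\varphi_0=-\varphi$ and $\tilde U=U/\sin\varphi$. By \eqref{advance}, $\tilde U$ increases on $[0,p\tau]$ from $-1$ to $e^{p\sigma\tau}$, has zero derivative at both ends, and decreases on $[p\tau,2p\tau]$. Let $V=\tilde U$ on $[0,p\tau]$, and extend $V$ by constants on both sides. Then $V$ is $C^1$ and $V\ge\tilde U$ on $[0,(p+1)\tau]$. For $0\le s\le p\tau$, the first inequality of the lemma thus follows from \eqref{advance}. For $s\ge p\tau$ it holds because $V'=0$ and $V>0$. The second inequality follows from $V\le e^{p\gamma_p}$ and $a+b/\kappa\le L/\kappa$. \qed

\subsection{Proof of \eqref{expansion}}
With $\theta=\pi/p$, we obtain from \eqref{constants} and \eqref{taustar}
\[
\ln\frac{\tau_p}{\tau_*}+a(\tau_p-\tau_*)=\ln(eq_p)=\ln\frac\theta{\sin\theta}+1-\theta\cot\theta=\frac{\theta^2}2+O(\theta^4).
\]
Write $\tau_p=\tau_*(1+\delta)$, where $\delta\to0$ as $p\to\infty$. The left hand side is $\gamma_*\delta+O(\delta^2)$, so $\delta=\theta^2/(2\gamma_*)+O(\theta^4)$. This gives the first expansion. The second follows from it and from $\theta\cot\theta=1+O(\theta^2)$. \qed

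\end{document}
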